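# Complementing Short Bridges in CF-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-induction builds hypotheses by generalizing a CNF of the negation of a ground bridge formula. Many such CNFs exist, and this paper asks how much the choice matters when the production field bounds the length of the bridge's clauses. Let $f\ge 2$ be the fewest clauses in a CNF logically equivalent to the negated bridge. Without a length bound, the usual conversion (distribute, then delete tautologies and subsumed clauses) is known to return up to $2^f-1$ clauses. We prove that it returns at most $f^3$ clauses for length two and at most $f^8$ for length three. For each fixed length $k\ge4$, the worst case is $f^{\Theta(\log\log f)}$. These bounds do not depend on the number of atoms or bridge clauses. The $f^{\Omega(\log\log f)}$ lower bound holds for Horn bridges, and it can survive the deletion of redundant clauses. In Boolean terms, the results bound the number of prime implicants of a $k$-CNF by its minimum DNF size alone.

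**Keywords:** inverse entailment, CF-induction, production field, prime implicants, covering arrays

## 1. Introduction

Explanatory induction starts from a background theory $B$ and examples $E$, and looks for a hypothesis $H$, consistent with $B$, such that $B\wedge H\models E$. Inverse entailment (Muggleton, 1995) divides this task by means of a *bridge* $U$:

$$B\wedge\neg E\models U,\qquad H\models\neg U. \tag{1}$$

In Progol, $U$ consists of unit clauses, so $\neg U$ is a single clause. CF-induction (Inoue, 2004) admits longer clauses in $U$. It therefore has to convert $\neg U$ into a CNF formula $F$ before generalizing it.

Inoue identifies two choice points in this method, the bridge and the generalizer. The conversion is a third. For example, let

$$U_1=(a\supset b)\wedge(b\supset c).$$

Distributing $\neg U_1$ and deleting the tautology gives

$$(a\vee b)\wedge(a\vee\neg c)\wedge(\neg b\vee\neg c).$$

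No clause here subsumes another, yet the second follows from the other two. Such choices leave the meaning of $F$ unchanged, but they determine how large an input the generalizer receives.

For unit bridges the usual conversion is optimal, whereas for arbitrary bridges it can be exponentially worse than the best one. CF-induction has a parameter that interpolates between these cases, namely the length bound $k$ in its production field. This suggests a question which, to our knowledge, has not been considered: *how far from optimal can the usual conversion be when the bridge has clauses of length at most $k$?*

We show that the answer changes between $k=3$ and $k=4$. If the smallest CNF equivalent to $\neg U$ has at most $f$ clauses, where $f\ge2$, then the worst-case number of clauses returned is as follows.

| Clause length in the bridge | Clauses returned |
|---|---|
| 1 (Progol) | $1$ |
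| at most 2 | at most $f^3$ |
| at most 3 | at most $f^8$ |
| at most $k$, for fixed $k\ge4$ | $f^{\Theta(\log\log f)}$ |
| unbounded (previously known) | $2^f-1$ |

Section 2 fixes the terminology, and Section 3 describes the bounds available from earlier work. Section 4 presents the new bounds. Section 5 relates their dependence on $k$ to covering arrays. Sections 6 and 7 cover related work and open problems. The appendix proves the main upper bound.

## 2. Background

### 2.1. CF-induction

Clauses are identified with sets of literals, and clausal theories with finite sets of clauses. A clause is *Horn* if it has at most one positive literal. We write $\overline L$ for the literal opposite to $L$, and $\overline X=\{\overline L\mid L\in X\}$. A set $X$ of literals is *consistent* if $X\cap\overline X=\emptyset$. The base of $\log$ is 2.

A *production field* $\mathcal P$ specifies a class of clauses. The *characteristic clauses* $Carc(\Sigma,\mathcal P)$ are the non-tautological consequences of $\Sigma$ in $\mathcal P$ that no other such consequence properly subsumes (Inoue, 1992). Let $\mathcal P^{\le k}$ be the field of all clauses of length at most $k$. CF-induction proceeds as follows.

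*Step 1.* Find $Carc(B\wedge\neg E,\mathcal P)$.

*Step 2.* Form $U$ from finitely many instances of these clauses. At least one must come from a *new* characteristic clause, that is, one not entailed by $B$.

*Step 3.* Rewrite $\neg U$ as a CNF formula $F$.

*Step 4.* Generalize $F$ to a theory $H\models F$ that is consistent with $B$.

Step 3 replaces any variables of $U$ by Skolem constants, and tautological instances can be discarded beforehand. By a *bridge* we therefore mean a finite set of ground, non-tautological clauses. Its atoms are treated as propositional variables. A bridge obtained with $\mathcal P^{\le k}$ has clauses of length at most $k$.

### 2.2. Complements

A *complement* of a bridge $U$ is a ground clausal theory logically equivalent to $\neg U$. Encodings that merely preserve satisfiability are excluded. Let $\mathrm{opt}(U)$ be the fewest clauses in a complement.

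Let $R(U)$ be the complement obtained by distributing $\neg U$ and deleting all tautologies and properly subsumed clauses. A complement is *prime* if it is a subset of $R(U)$. It is *irredundant* if none of its clauses follows from the others.

A *path* of $U$ is a consistent set of literals that meets every clause of $U$. We read a path as a conjunction. By construction,

$$R(U)=\{\overline\tau\mid\tau\text{ is an inclusion-minimal path of }U\}. \tag{2}$$

The following facts are standard. They show that $R(U)$ is the set of prime implicates of $\neg U$ (Nelson, 1955), so it depends only on the models of $U$.

**Lemma 2.1.** *Let $U$ be a bridge.*

1. *A consistent set of literals entails $U$ if and only if it is a path.*
2. *A path $\tau$ is minimal if and only if each $L\in\tau$ has a* private clause*, that is, a clause $C_L\in U$ with $C_L\cap\tau=\{L\}$.*
3. *Some prime complement has $\mathrm{opt}(U)$ clauses.*

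**Proof:** A path clearly entails $U$. If a consistent $\tau$ misses $C\in U$, then $\tau\cup\overline C$ is consistent and falsifies $U$. This proves the first statement. The second says that no literal can be removed. For the third, a smallest complement has no tautologies, so its clauses are negations of paths whose disjunction is equivalent to $U$. Shrinking each path to a minimal one preserves this equivalence. □

Prime complements thus correspond to families of minimal paths such that every model of $U$ satisfies a member of the family.

## 3. Earlier bounds on complements

### 3.1. Bounds for arbitrary bridges

A DNF with $f$ terms has at most $2^f-1$ prime implicants, and this is attained (Chandra & Markowsky, 1978; McMullen & Shearer, 1986; see Sloan, Szörényi, & Turán, 2008). Hence

$$|R(U)|\le 2^{\mathrm{opt}(U)}-1, \tag{3}$$

and nothing better holds in general. Khardon (1995, Section 4.3) points out that the gap can be exponential for Horn theories too.

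### 3.2. Bounds from the monotone theory

A second bound follows from the monotone theory of Bshouty (1995). We include the argument because our main proof starts from it. An interpretation is identified with its set of true literals.

**Proposition 3.1.** *If every clause of $U$ is false in one of the interpretations $I_1,\dots,I_d$, then $|R(U)|\le\mathrm{opt}(U)^d$.*

**Proof:** Let $\Pi$ be the paths of a smallest prime complement, and let $\tau$ be a minimal path. Overwriting $I_j$ with $\tau$ gives a model of $U$, which contains some $\pi_j\in\Pi$. Then $\pi_j\setminus I_j\subseteq\tau$. If $I_j$ falsifies the private clause $C_L$, then $L$ is the only literal of $C_L$ true in this model, so $L\in\pi_j\setminus I_j$. Thus $\tau=\bigcup_j(\pi_j\setminus I_j)$ is determined by $(\pi_1,\dots,\pi_d)$. □

For $m$ clauses of length at most $k$, a random choice shows that $d=\lfloor 2^k\ln m\rfloor+1$ suffices. The resulting bound $\mathrm{opt}(U)^{O(2^k\log m)}$ depends on the size of the bridge. Even for fixed $k$ and $m$ polynomial in $\mathrm{opt}(U)$, its exponent is logarithmic in $\mathrm{opt}(U)$.

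## 4. Complementing short bridges

### 4.1. Upper bounds

Our upper bounds need less than a restriction on length.

*Definition 4.1.* An atom, or a literal on it, is *two-sided* in $U$ if the atom occurs in $U$ with both signs. The other literals occurring in $U$ are *one-sided*. For an integer $h\ge0$, the bridge $U$ has *order at most $h$* if each of its clauses has at most $h+2$ literals or has at most $h$ two-sided literals.

**Theorem 4.1.** *Let $U$ be a bridge of order at most $h$, and let $f\ge2$. Any set of at most $f$ clauses of $R(U)$ entails at most $f^s$ clauses of $R(U)$, where*

$$s=\begin{cases}3&\text{if }h=0,\\ 8&\text{if }h=1,\\ 2c\log(c\log f),\ \text{ with } c=5h2^h,&\text{if }h\ge2.\end{cases}$$

*If $U$ is Horn and $h\ge2$, one may instead take $c=7h^3$. In particular, $\mathrm{opt}(U)\le f$ implies $|R(U)|\le f^s$.*

**Proof:** See Appendix A. □

We add three comments.

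1. For $k\ge2$, bridges obtained with $\mathcal P^{\le k}$ have order at most $k-2$. A bias on signs also bounds the order. Suppose that the production field allows only one predicate to appear with both signs, and at most twice in a clause. Then the order is at most 2, whatever the clause length.
2. The theorem bounds every prime complement. It therefore applies to any implementation of Step 3 that returns only prime implicates of $\neg U$.
3. Deleting tautologies is essential. A cycle of $n\ge2$ implications has $\mathrm{opt}(U)=2$, but distribution gives $2^n$ clauses, none of which subsumes another.

### 4.2. Lower bounds

From length four onward, no polynomial bound holds. This remains so if subsumption tests are followed by the deletion of entailed clauses, when those deletions are made in an unfavorable order.

**Theorem 4.2.** *Let $k\ge4$, $n\ge2$ and $d=k-4$. There is a satisfiable bridge $U$ with clauses of length at most $k$ such that*

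$$\mathrm{opt}(U)\le n^3\,4^{n+d},$$

*while some irredundant prime complement of $U$ has at least $n^{n2^d}$ clauses. For $k=4$, the bridge is Horn.*

**Proof:** Take $d$ atoms, and call each of their $2^d$ truth assignments, read as a conjunction, an *address*. For $d=0$ there is one address, which is empty. Create $n$ *rows* for each address, and let $\alpha_u$ be the address of row $u$.

The remaining atoms are $p_i$, $x_{u,i}$ and the *markers* $z_{u,\{i,j\}}$, where $u$ is a row and $i\ne j$ range over $\{1,\dots,n\}$. The bridge consists of the clauses

$$\alpha_u\wedge x_{u,i}\wedge x_{u,j}\wedge p_i\supset p_j, \tag{4}$$

$$z_{u,\{i,j\}}\supset x_{u,i},\qquad z_{u,\{i,j\}}\supset x_{u,j}, \tag{5}$$

$$\neg z\vee\neg z'\quad\text{for distinct markers }z,z'. \tag{6}$$

*A small complement.* The clauses (4) say that, for each row $u$ whose address is true, all $p_i$ with $x_{u,i}$ true have the same value.

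Choose an address $\alpha$, values for all $p_i$, and a truth value $v_u$ for each of the $n$ rows with address $\alpha$. Form the conjunction of $\alpha$, the chosen $p$-literals, and all $\neg x_{u,i}$ for which $\alpha_u=\alpha$ and the value of $p_i$ differs from $v_u$. The disjunction of these at most $2^d4^n$ conjunctions is equivalent to (4).

The clauses (5) and (6) say that either all markers are false, or exactly one is true together with its two $x$-atoms. This is a DNF with $1+2^dn\binom n2\le2^dn^3$ terms. Multiplying the two DNFs and negating gives the bound on $\mathrm{opt}(U)$.

*A large irredundant complement.* For each map $\phi$ from rows to $\{1,\dots,n\}$, put

$$\tau_\phi=\{\neg x_{u,i}\mid i\ne\phi(u)\}\cup\{\neg z\mid z\text{ is a marker}\}.$$

This is a path. The literal $\neg x_{u,i}$ has the private clause (4) with $j=\phi(u)$, and each $\neg z$ has a private clause in (5). So $\tau_\phi$ is minimal.

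Call a set of literals *crowded* if it contains two positive literals $x_{u,i},x_{u,j}$ from one row. A model of $U$ that is not crowded makes every marker false, and so satisfies some $\tau_\phi$.

Now let $M$ be a crowded model. Let $z$ be its true marker if it has one, and otherwise any marker whose two $x$-atoms are true. Removing the literal on $z$ from $M$ leaves a path. Every minimal path inside it contains the two $x$-atoms of $z$, by (5). Hence $M$ satisfies a crowded minimal path.

The paths $\tau_\phi$ and the crowded minimal paths therefore give a prime complement. The model whose true atoms are exactly the $x_{u,\phi(u)}$ satisfies $\tau_\phi$ and no other path in this family. Thus, when the complement is reduced to an irredundant one, all $n^{n2^d}$ clauses $\overline{\tau_\phi}$ remain. □

### 4.3. Examples

*Example 4.1.* Take $n$ copies of $U_1$ from Section 1 on disjoint atoms. The resulting bridge $V$ has $\mathrm{opt}(V)\le2^n$ and $|R(V)|=3^n$.

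Next take two disjoint copies of $V$ and a new atom $w$. Add $w$ to every clause of one copy and $\neg w$ to every clause of the other. This bridge has clauses of length three, a complement with $2^{n+1}$ clauses, and at least $9^n$ minimal paths. So the exponents 3 and 8 in Theorem 4.1 cannot be lowered below $\log3$ and $2\log3$, respectively.

*Example 4.2.* A superpolynomial gap arises from one function-free rule, which says that a property spreads within groups. With constants $a_0,\dots,a_{n+1}$ and $b_1,\dots,b_n$, let

$$B=p(a_0)\wedge\big(in(z,x)\wedge in(z,y)\wedge p(x)\supset p(y)\big),\qquad E=p(a_{n+1}).$$

The rule belongs to $Carc(B\wedge\neg E,\mathcal P^{\le4})$. Indeed, a clause that subsumes it is constant-free and non-tautological. To be a consequence, that clause must contain $\neg p(x')$ and $p(y')$ for distinct variables joined by a chain of shared groups. With at most four literals the chain has one link, so the rule subsumes the clause in turn. The unit clauses $p(a_0)$ and $\neg p(a_{n+1})$ are also characteristic, and the latter is new.

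Let $U$ consist of these two units and all instances of the rule with $z=b_u$, $x=a_i$, $y=a_j$ and $i\ne j$. Choosing the values of $p(a_1),\dots,p(a_n)$ and one truth value for each group gives $\mathrm{opt}(U)\le4^n$, as in the preceding proof.

On the other hand, every map $\phi$ from $\{1,\dots,n\}$ to itself gives a path

$$\{p(a_0),\neg p(a_{n+1})\}\cup\{\neg in(b_u,a_i)\mid 1\le u\le n,\ 0\le i\le n+1,\ i\ne\phi(u)\}.$$

This path is minimal. A private clause for $\neg in(b_u,a_i)$ has $(x,y)=(a_i,a_{\phi(u)})$ if $i\le n$, and the reverse pair if $i=n+1$. Hence $|R(U)|\ge n^n$.

### 4.4. The threshold

Let $T_k(f)$ be the maximum of $|R(U)|$ over bridges with clauses of length at most $k$ and $\mathrm{opt}(U)\le f$.

**Corollary 4.3.** *For $f\ge2$, we have $T_1(f)=1$, $T_2(f)\le f^3$ and $T_3(f)\le f^8$. For $4\le k\le\frac18\log f$,*

$$\frac{2^k}{160}\log\log f\ \le\ \frac{\log T_k(f)}{\log f}\ \le\ O\big(k2^k(k+\log\log f)\big). \tag{7}$$

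*In particular, $T_k(f)=f^{\Theta(\log\log f)}$ for every fixed $k\ge4$. This last estimate also holds if only Horn bridges are allowed, or if $R(U)$ is replaced by a largest irredundant prime complement, or both.*

**Proof:** A unit bridge has at most one minimal path. The other upper bounds are Theorem 4.1 with $h=k-2$.

For the lower bound, put $\lambda=\log f\ge32$ and apply Theorem 4.2 with $n=\lfloor\lambda/4\rfloor$. Since $2d\le\lambda/4-8$ and $3\log n\le n+8$, we have $\log\mathrm{opt}(U)\le 2d+3n+8\le\lambda$. Also $n\ge\lambda/5\ge\sqrt\lambda$, so

$$2^dn\log n\ge\frac{2^k}{160}\lambda\log\lambda.$$

For the Horn case use the bridge with $k=4$. □

A careful selection at Step 2 cannot always avoid these bridges. The next result shows that any bridge can be forced, up to equivalence and one extra unit clause.

**Proposition 4.4.** *In a propositional language, let $U$ be a nonempty satisfiable bridge with clauses of length at most $k$, and let $w$ be a new atom. Put $B=\{C\vee\neg w\mid C\in U\}$ and $E=\neg w$, and let $H$ be a smallest prime complement of $U$. Then CF-induction with $\mathcal P^{\le k}$ derives $H$ from $B$ and $E$. Every bridge $U'$ from which it does so satisfies $|R(U')|=|R(U)|$.*

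**Proof:** We have $B\wedge\neg E\equiv U\wedge w$. Its characteristic clauses are $w$, which is new, and the prime implicates of $U$ of length at most $k$. Selecting all of them gives a bridge equivalent to $U\wedge w$, whose negation $H$ entails. Making $w$ false and falsifying a clause of $U$ gives a model of $B\wedge H$. So $H$ is derived.

Conversely, $H\models\neg U'$ means $U'\models U$, so $U'$ is equivalent to $U$ or to $U\wedge w$. In the second case, $R(U')$ is obtained by adding $\neg w$ to each clause of $R(U)$. □

## 5. Redundancy vs. covering arrays

The coefficients of $\log\log f$ in (7) differ by a factor of order $k$. Theorem 4.1, however, bounds a larger quantity than $T_k(f)$, since its $f$ clauses need not form a whole complement. For that quantity we can identify the coefficient up to an absolute constant.

Let $\Psi_h(f)$ be the largest number of clauses of $R(U)$ entailed by at most $f$ of them, over all bridges $U$ with clauses of length at most $h+2$.

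A subset of $\{0,1\}^r$ is *$h$-universal*, or a binary covering array of strength $h$, if it shows all $2^h$ patterns on every $h$ coordinates. Let $N_h(r)$ be its least possible size, and put

$$\gamma_h=\limsup_{r\to\infty}\frac{N_h(r)}{\log r}.$$

It is known that $\gamma_h=\Omega(2^h)$ and $\gamma_h=O(h2^h)$ (Kleitman & Spencer, 1973). As far as we know, its true order is open.

**Theorem 5.1.** *For every $h\ge2$,*

$$\gamma_h\ \le\ \limsup_{f\to\infty}\frac{\log\Psi_h(f)}{\log f\,\log\log f}\ \le\ 5\gamma_h.$$

**Proof:** The upper bound is proved in Section A.4. The lower bound uses a Reed–Solomon code.

Let $r\ge h$, $N=N_h(r)$ and $q=2^{r\lceil\log r\rceil}$. Identify the assignments to atoms $p_1,\dots,p_r$ with distinct elements of the field $\mathbb F_q$. Introduce an atom $x_P$ for each polynomial $P$ over $\mathbb F_q$ of degree less than $N$.

Two distinct polynomials $P,Q$ agree on fewer than $N$ assignments, so those assignments are not $h$-universal. Hence there is a conjunction $\beta_{PQ}$ of literals on $h$ distinct $p$-atoms such that $P(y)\ne Q(y)$ for every assignment $y$ satisfying $\beta_{PQ}$. Let $U$ consist of the clauses

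$$\beta_{PQ}\supset x_P\vee x_Q.$$

The $q^N$ sets $\tau_P=\{x_Q\mid Q\ne P\}$ are minimal paths.

For an assignment $y$ and $v\in\mathbb F_q$, put $\pi_{y,v}=y\cup\{x_Q\mid Q(y)\ne v\}$. This is a path: either $y$ falsifies $\beta_{PQ}$, or one of $P(y),Q(y)$ differs from $v$. Moreover, an interpretation that satisfies $\tau_P$ and $y$ also satisfies $\pi_{y,P(y)}$.

Shrink each $\pi_{y,v}$ to a minimal path. This gives at most $f=2^rq$ clauses of $R(U)$ that together entail every $\overline{\tau_P}$. Therefore $\log\Psi_h(f)\ge N_h(r)\log q$. As $r\to\infty$, we have $\log q\sim\log f$ and $\log r\sim\log\log f$, which gives the claim. □

## 6. Related work

### 6.1. Complements in inverse entailment

Distribution followed by the removal of tautologies is the residue construction of Yamamoto and Fronhöfer (2000). Inoue (2004, Section 6.2) compares it with CF-induction on an example and discusses the need for subsumption tests. Yamamoto, Inoue, and Iwanuma (2012) study residue and minimal complements in order to replace entailment by subsumption in the generalization step.

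Those works mainly ask which hypotheses can be reached. We compare the sizes of logically equivalent complements. Since Theorem 4.1 does not assume characteristic clauses, it also applies to residue hypotheses once subsumed clauses have been removed.

### 6.2. Counting prime implicants

The closest earlier bounds that we know are (3) and Proposition 3.1. Talebanfard (2016) bounds the number of prime implicants of short CNFs in terms of the number of variables. Miltersen, Radhakrishnan, and Wegener (2005) bound DNF size in terms of CNF size and the number of variables. Sasao and Butler (2001) compare largest and smallest irredundant prime DNFs.

Several ingredients of our proof are borrowed. Comparing terms with reference interpretations comes from Bshouty (1995). Private clauses serve the purpose of the critical clauses of Paturi, Pudlák, and Zane (1999). Lemma A.1 is the short-term argument used by Ehrenfeucht and Haussler (1989) and by Fredman and Khachiyan (1996).

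The new step is to choose the reference interpretations adaptively. For fixed order, they then need to be varied systematically on only $O(\log f\log\log f)$ atoms, however large the bridge is.

## 7. Conclusion and future work

A length bound in the production field limits the cost of a poor choice at Step 3 of CF-induction. Up to length three, every prime complement is polynomial in the smallest one. For each fixed length from four onward, the worst case is $f^{\Theta(\log\log f)}$. Neither Horn form, nor irredundancy, nor the choice of bridge guarantees a polynomial bound.

These results compare output sizes. They do not bound the running time of distribution, and $\mathrm{opt}(U)$ can itself be exponential in $|U|$.

Two quantitative questions remain. The best exponents for lengths two and three lie in $[\log3,3]$ and $[2\log3,8]$, and we have not determined them. We also do not know whether the coefficient of $\log\log f$ for $T_k$ has order $\gamma_{k-2}$, as it does for $\Psi_{k-2}$.

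## Appendix A. Proof of Theorem 4.1

Let $\Pi$ be the set of at most $f$ minimal paths corresponding to the given clauses. Call a minimal path $\tau$ *covered* if every interpretation satisfying $\tau$ satisfies some member of $\Pi$. By (2), we must count the covered paths. We encode each one as a sequence of at most $s$ members of $\Pi$.

Fix a covered path $\tau$ and a private clause $C_L$ for each $L\in\tau$. Note that every literal of a minimal path occurs in $U$.

### A.1. The encoding

**Lemma A.1.** *If $\rho\supseteq\tau$ is consistent, then some $\pi\in\Pi$ is consistent with $\rho$ and satisfies $|\pi\setminus\rho|\le\log f$.*

**Proof:** Extend $\rho$ uniformly at random to an interpretation. It always satisfies a member of $\Pi$, so some $\pi$ is satisfied with probability at least $1/f$. This $\pi$ is consistent with $\rho$, and the probability equals $2^{-|\pi\setminus\rho|}$. □

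The encoding maintains a set $S$ of *guessed* literals, a set $K\subseteq S$ of *confirmed* guesses, and a set $G\subseteq S$ of *refuted* guesses. Initially $S$ is the set of one-sided literals, and $K=G=\emptyset$.

A *round* has a parameter $Y\subseteq G$. It forms

$$\rho=\tau\ \cup\ Y\ \cup\ \overline{S\setminus(\tau\cup Y)}, \tag{8}$$

outputs a path $\pi$ supplied by Lemma A.1, and makes the simultaneous updates

$$K\leftarrow K\cup\big(\pi\cap(S\setminus Y)\big),\qquad G\leftarrow G\cup(\overline\pi\cap S),\qquad S\leftarrow S\cup(\pi\setminus\overline S). \tag{9}$$

The choice of $\pi$ depends on $\tau$. The updates depend only on $\pi$, $Y$ and the previous state.

**Lemma A.2.** *Every round is well defined, and after $i$ rounds the following hold.*

1. *$S\cup\tau$ is consistent, and every literal of $S$ occurs in $U$.*
2. *$K\subseteq\tau$.*
3. *Every literal of $G$ is two-sided, and its atom does not occur in $\tau$.*
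4. *$S\setminus\tau$ has at most $i\log f$ two-sided literals. Hence $|G|\le i\log f$.*

**Proof:** The statements hold initially, because the opposite of a one-sided literal cannot belong to $\tau$. Assume that they hold before a round. The set $\rho$ results from reversing some literals of the consistent set $S\cup\tau$, none of them in $\tau$. So Lemma A.1 applies.

For 1, the literals added to $S$ occur in $U$ and are consistent with each other, with $\tau$ and with $S$.

For 2, let $L\in\pi\cap(S\setminus Y)$. If $L\notin\tau$, then $\overline L\in\rho$, contrary to the choice of $\pi$.

For 3, let $L\in S$ and $\overline L\in\pi$. Both literals occur in $U$. Since $\pi$ and $S$ are each consistent with $\tau$, neither literal belongs to $\tau$.

For 4, a literal newly added to $S\setminus\tau$ has an atom that did not occur in $S$. It therefore belongs to $\pi\setminus\rho$, which has at most $\log f$ members. □

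Call a nonempty family $\mathcal Y$ of subsets of $G$ a *$j$-test family* if it has the following property. Whenever a clause of $U$ has at most $j$ literals on atoms of $G$, there is a $Y\in\mathcal Y$ such that the assignment $Y\cup\overline{G\setminus Y}$ falsifies all those literals.

Such families exist, since $U$ has no tautologies. For each $G$ and $j$, fix a smallest one and an ordering of it, independently of $\tau$.

The encoding consists of *phases* $\ell=0,1,\dots,2h+2$. Put

$$j_\ell=\min(\lfloor\ell/2\rfloor,h),$$

and let $G_\ell$ be the value of $G$ when phase $\ell$ begins. The phase performs one round for each member $Y$ of the fixed $j_\ell$-test family for $G_\ell$. By (8) and Lemma A.2, that round has $Y\cup\overline{G_\ell\setminus Y}\subseteq\rho$.

### A.2. Correctness of the encoding

Let $D$ consist of $K$ and every literal that is, in some clause of $U$, the only literal whose atom does not occur in $G$. Since $\tau$ meets every clause and avoids the atoms of $G$, we always have $D\subseteq\tau$. In particular, the atom of a member of $D$ never enters $G$, so $D$ only grows.

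**Lemma A.3.** *After the last phase, $D=\tau$.*

**Proof:** Call $L\in\tau$ *open* while $L\notin D$. Let $a(L)$ be the number of two-sided atoms of $C_L$ that occur in $S$, and let $b(L)$ be the number of atoms of $C_L$ that occur in $G$. The *score* of $L$ is $a(L)+b(L)$. Neither summand ever decreases, and $b(L)\le a(L)$.

If $L$ is open, then $C_L$ has at least two literals whose atoms lie outside $G$, one of them being $L$. Thus $b(L)\le|C_L|-2$. In either case of Definition 4.1, an open literal therefore satisfies

$$b(L)\le h,\qquad a(L)+b(L)\le2h+2. \tag{10}$$

We show by induction on $\ell$ that every literal open after phase $\ell$ has score at least $\ell+1$. Suppose that $L$ is a counterexample. Its score was at least $\ell$ when the phase began, by induction or trivially for $\ell=0$. So its score equals $\ell$ throughout the phase. One-sided atoms occur in $S$ from the start, and hence no atom of $C_L$ enters $S$ or $G$ during the phase.

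From $2b(L)\le\ell$ and (10) we get $b(L)\le j_\ell$. Thus, in some round of the phase, $\rho$ falsifies every literal of $C_L$ on an atom of $G$. The path $\pi$ output in that round contains a literal $M\in C_L$. With $S$ and $G$ as at the start of the round:

- The atom of $M$ does not occur in $G$, since $\pi$ is consistent with $\rho$.
- The atom of $M$ occurs in $S$, since otherwise (9) would add $M$ to $S$.
- $\overline M\notin S$, since otherwise (9) would add $\overline M$ to $G$.

Hence $M\in S\setminus G\subseteq S\setminus Y$, and (9) puts $M$ in $K$. Then $M\in C_L\cap\tau=\{L\}$. So $L\in K$, although $L$ was assumed open. This contradiction completes the induction.

A literal open after phase $2h+2$ would have score at least $2h+3$, contrary to (10). □

Given the output sequence, one can reconstruct all states and parameters, recognize the end of the last phase, and compute $D=\tau$. If every encoding has at most $s$ rounds, the sequences can be padded to length $\lfloor s\rfloor$ without affecting this decoding. There are then at most $f^s$ covered paths.

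### A.3. Length of the encoding

The family $\{\emptyset\}$ is a $0$-test family, and $\{\emptyset,G\}$ is a $1$-test family. So there are at most $1+1+1=3$ rounds for $h=0$, and at most $1+1+2+2+2=8$ rounds for $h=1$.

Now let $h\ge2$ and $A=c\log f$. For either value of $c$, we have $A\ge40$. Suppose that $|G|\le A^2/2$ at the start of a phase. For $j\ge1$, there are then at most $A^{2j}$ nonempty sets of at most $j$ literals on atoms of $G$.

*General bridges.* A uniformly random assignment falsifies a given consistent set of at most $j$ literals with probability at least $2^{-j}$. By the union bound, for $1\le j\le h$ there is a $j$-test family of size at most

$$\lceil 2j2^j\ln A\rceil\le2h2^j\log A.$$

The right side also bounds the size for $j=0$. Furthermore,

$$\sum_{\ell=0}^{2h+2}2^{j_\ell}=2(2^{h+1}-1)+2^h<5\cdot2^h. \tag{11}$$

So the bounds for all phases sum to at most $10h2^h\log A=2c\log A$.

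*Horn bridges.* Make each atom of $G$ false independently with probability $1/h$. A consistent set of at most $h$ literals, at most one of them positive, is falsified with probability at least

$$\frac1h\Big(1-\frac1h\Big)^{h-1}\ge\frac1{eh}.$$

The union bound gives a test family of size at most $\lceil2eh^2\ln A\rceil\le4h^2\log A$. There are $2h+3\le7h/2$ phases, so these bounds sum to at most $14h^3\log A=2c\log A$.

It remains to justify the assumption on $|G|$. It holds at phase 0. If it held at the start of all earlier phases, then at most $2c\log A$ rounds have taken place, and Lemma A.2 gives

$$|G|\le2c\log A\cdot\log f=2A\log A\le A^2/2.$$

Thus it holds at every phase, and there are at most $2c\log(c\log f)$ rounds. The last assertion of Theorem 4.1 follows by taking a smallest prime complement, which entails all of $R(U)$. □

### A.4. The upper bound in Theorem 5.1

Fix $h\ge2$. By Section A.3 and Lemma A.2, we always have $|G|\le r$, where $r=\lceil2A\log A\rceil$. As $f\to\infty$, $\log(r+h)\sim\log\log f$.

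Restricting a $j$-universal subset of $\{0,1\}^r$ to $|G|$ coordinates gives a $j$-test family. So phase $\ell$ has at most $N_{j_\ell}(r)$ rounds, where $N_0(r)=1$.

Splitting a universal set according to its last coordinate shows that $N_{j+1}(r+1)\ge2N_j(r)$. Since $N_h$ is nondecreasing, it follows that $N_j(r)\le2^{j-h}N_h(r+h)$ for $j\le h$. By (11), the number of rounds is at most

$$5N_h(r+h)\le(5\gamma_h+o(1))\log\log f.$$

Hence $\log\Psi_h(f)\le(5\gamma_h+o(1))\log f\log\log f$. □

## References

Bshouty, N. H. (1995). Exact learning Boolean functions via the monotone theory. *Information and Computation*, *123*, 146–153.

Chandra, A. K., & Markowsky, G. (1978). On the number of prime implicants. *Discrete Mathematics*, *24*, 7–11.

Ehrenfeucht, A., & Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation*, *82*, 231–246.

Fredman, M. L., & Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, *21*, 618–628.

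Inoue, K. (1992). Linear resolution for consequence finding. *Artificial Intelligence*, *56*, 301–353.

Inoue, K. (2004). Induction as consequence finding. *Machine Learning*, *55*, 109–135.

Khardon, R. (1995). Translating between Horn representations and their characteristic models. *Journal of Artificial Intelligence Research*, *3*, 349–372.

Kleitman, D. J., & Spencer, J. (1973). Families of $k$-independent sets. *Discrete Mathematics*, *6*, 255–262.

McMullen, C., & Shearer, J. (1986). Prime implicants, minimum covers, and the complexity of logic simplification. *IEEE Transactions on Computers*, *35*, 761–762.

Miltersen, P. B., Radhakrishnan, J., & Wegener, I. (2005). On converting CNF to DNF. *Theoretical Computer Science*, *347*, 325–335.

Muggleton, S. (1995). Inverse entailment and Progol. *New Generation Computing*, *13*, 245–286.

Nelson, R. J. (1955). Simplest normal truth functions. *Journal of Symbolic Logic*, *20*, 105–108.

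Paturi, R., Pudlák, P., & Zane, F. (1999). Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*.

Sasao, T., & Butler, J. T. (2001). Worst and best irredundant sum-of-products expressions. *IEEE Transactions on Computers*, *50*, 935–948.

Sloan, R. H., Szörényi, B., & Turán, G. (2008). On $k$-term DNF with the largest number of prime implicants. *SIAM Journal on Discrete Mathematics*, *21*, 987–998.

Talebanfard, N. (2016). On the structure and the number of prime implicants of 2-CNFs. *Discrete Applied Mathematics*, *200*, 1–4. arXiv:1408.2662.

Yamamoto, A., & Fronhöfer, B. (2000). Hypotheses finding via residue hypotheses with the resolution principle. In *Proceedings of the Eleventh International Conference on Algorithmic Learning Theory* (pp. 156–165). LNAI 1968, Springer.

Yamamoto, Y., Inoue, K., & Iwanuma, K. (2012). Inverse subsumption for complete explanatory induction. *Machine Learning*, *86*, 115–139.
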